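# The Optimal Convergence Factor of the Alternating Direction Method for Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of Cai and Li recovers a rank-$r$ matrix from partial, corrupted observations by discarding some equations and applying alternating least squares to the rest. We ask how fast it can converge when the retained equations, $d$ in each row and column, are chosen as well as possible. For every incoherent matrix and every choice, the local convergence factor per sweep is at least $r/d-o(1)$. For matrices whose factors have random unit rows, this bound is asymptotically attained whenever $2r\le d=o(r^2)$, using only entries from a sparse random sample. Thus, for large $r$, the smallest number of equations allowed by counting, $d=2r$, suffices to nearly halve the error in every sweep. The range is sharp: if $r\to\infty$ and $d/r^2\to\infty$, every choice has factor at least $(2-o(1))r/d$.

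## 1 Introduction

In *robust matrix completion*, one observes $M=L_*+S_*\in\mathbb R^{m\times n}$ on an index set $\Omega$, where $L_*=XY^{\rm T}$ has rank $r$ and $S_*$ is sparse. With $x_i^{\rm T}$ and $y_j^{\rm T}$ denoting the rows of $X$ and $Y$, Cai and Li (2020) treat the problem as the system
$$x_i^{\rm T}y_j=M_{ij},\qquad (i,j)\in\Gamma\subset\Omega\setminus{\rm supp}(S_*).\tag{1}$$
Their alternating direction method (ADM) removes suspected outliers and solves for $X$ and $Y$ in turn. They suggest that $O(r)$ equations per row and column, more than $2r$, are enough, since the small least squares problems are then usually well conditioned. They also propose discarding the surplus equations. We determine how much can be gained from this freedom.

Alternating least squares with fresh random samples was analyzed by Jain et al. (2013) and Hardt (2014). Gamarnik et al. (2017) obtain a constant contraction factor for a thresholded variant on fresh regular patterns of degree at least $C\mu^2\kappa^2r^4$, where $\mu$ is the coherence and $\kappa$ the condition number. Recent nonconvex results, such as Cai et al. (2026), concern the number of random observations. For a fixed pattern, the linearized iteration is described by Oseledets et al. (2018), and rank-one rates are studied by Gamarnik and Misra (2016) and Liu and Olshevsky (2020).

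For the all-ones matrix and $d$-regular patterns, the best factor is $4(d-1)/d^2$ in the limit. This follows from the Alon–Boppana bound (Nilli, 1991) and the existence of bipartite Ramanujan graphs (Marcus et al., 2015a). The closest higher-rank work concerns other spectral problems. Hansen (2020) asks whether matrix weights can improve on Ramanujan expansion. Lew et al. (2023) construct bar frameworks in $\mathbb R^r$ of degree $2r+1$ with a uniform spectral gap. We know of no earlier determination of the optimal factor of ADM beyond rank one.

**Contribution.** First, we prove the lower bound $r/d$ for all matrices and all patterns. Second, we attain it for typical matrices when $2r\le d=o(r^2)$, by selecting among the observed equations. Replacing $d$ by $d/r$ in the rank-one formula would predict $4r(d-r)/d^2$, which equals $1$ at $d=2r$; the true value there tends to $1/2$. Third, we show that perfectly conditioned local systems cost a factor of about two, and that typical matrices force this loss once $d\gg r^2$.

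Section 2 defines the convergence factor and outlines the selection. Section 3 states the results, and Section 4 concludes. All proofs are in the supplementary materials.

**Notation.** We write $[n]=\{1,\dots,n\}$. The symbols $\|A\|$, $\|A\|_F$, $\sigma_k(A)$ and $\mathcal R(A)$ denote the spectral norm, Frobenius norm, $k$th largest singular value and range of $A$. The vector $\Pi_\Gamma(A)\in\mathbb R^\Gamma$ lists the entries of $A$ in $\Gamma$. A pattern is *$d$-regular* if it has $d$ entries in every row and column. The letter $C$ denotes absolute constants. "With high probability" (w.h.p.) refers to $n\to\infty$.

## 2 Algorithm

### 2.1 The iteration and its convergence factor

Let $m,n>r$ and put
$$G_i=\sum_{j:(i,j)\in\Gamma}y_jy_j^{\rm T},\qquad H_j=\sum_{i:(i,j)\in\Gamma}x_ix_i^{\rm T}.$$
We always assume that these matrices are nonsingular, so that ADM is defined near the solution. A *sweep* $\Phi$ takes an estimate $\widehat Y$, solves (1) for $X$ by least squares, and then solves it for $Y$. The QR and SVD steps of Cai and Li only change bases when the rank is correct.

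The set $\Gamma$ is the same in all sweeps. This includes their rule of removing the $s$ largest residuals, with $s$ the number of observed outliers: near the solution, that rule always returns $\Omega\setminus{\rm supp}(S_*)$.

Let $P$, $Q$ and $P_0$ be the orthogonal projections of $\mathbb R^\Gamma$ onto
$$\mathcal A=\{\Pi_\Gamma(\Xi Y^{\rm T})\},\qquad \mathcal B=\{\Pi_\Gamma(X\Delta^{\rm T})\},\qquad \mathcal G=\{\Pi_\Gamma(XAY^{\rm T})\},$$
where $\Xi,\Delta,A$ are arbitrary. The space $\mathcal G\subset\mathcal A\cap\mathcal B$ has dimension $r^2$. The projection $P$ is block diagonal, with one block $P_i$ of rank $r$ for each row, and $Q$ has the same form for columns. Define
$$\lambda(\Gamma)=\sigma_{r^2+1}(PQ)^2=\|(P-P_0)Q\|^2.$$

The next lemma is a standard linearization (cf. Oseledets et al., 2018). It uses the error ${\rm err}(\widehat Y)=\min_A\|\Pi_\Gamma(X(\widehat YA-Y)^{\rm T})\|$.

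**Lemma 1.** *There are $c,K>0$ such that ${\rm err}(\widehat Y)\le c$ implies*
$${\rm err}(\Phi(\widehat Y))\le\lambda\,{\rm err}(\widehat Y)+K\,{\rm err}(\widehat Y)^2.$$
*If all $x_i,y_j$ are unit vectors, $\Gamma$ is $d$-regular and all $G_i,H_j\succeq c_0I$, then $c$ and $K$ depend only on $r,d,c_0$.*

*Conversely, let $\theta_t=\|\sin\Theta(\Phi^t(\widehat Y),Y)\|$ be the sine of the largest canonical angle. If $\theta_t\le K'\psi^t\theta_0$ for all $t$ and all $\widehat Y$ near $Y$, then $\psi\ge\lambda$.*

### 2.2 Selecting the equations

We describe the construction informally here. The details are in Section 6.3.

**Nearly flat neighborhoods.** Each row uses $d$ columns whose vectors $y_j$ lie close to a subspace of dimension $q\approx\sqrt d$. The subspace varies from row to row. Only $r$ of these vectors are tilted out of it, and we say that the row *owns* those $r$ equations. Columns are treated symmetrically, and no equation has two owners.

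**Origin of the factor $r/d$.** The $r-q$ directions outside the subspace affect only the equations that a row owns. Each column contains exactly $r$ equations owned by rows, out of $d$. This coupling contributes $r/d$. Expansion makes the remaining coupling small.

## 3 Convergence

We begin with lower bounds for arbitrary matrices, and then turn to random ones.

### 3.1 Arbitrary matrices

Let $u_i^{\rm T}$ be the rows of an orthonormal basis $U$ of $\mathcal R(L_*)$.

**Theorem 1.** *Suppose $\Gamma$ has at most $d$ entries in each row, and let $h=\max_j\|\sum_{i:(i,j)\in\Gamma}u_iu_i^{\rm T}\|$. Then*
$$\lambda(\Gamma)\ge\frac rd\,(1-h).$$
*If the columns also have at most $d$ entries and $\|u_i\|^2\le\mu r/m$ for all $i$, then $\lambda(\Gamma)\ge r/d-\mu r^2/m$.*

**Remark 1.** Let $m=n$, let $L_*$ have coherence $\mu$, and observe each entry independently with probability $p$, where $pn/(\mu r\log n)\to\infty$. The scalar and matrix Chernoff bounds (Tropp, 2015, Theorem 5.1.1) give $d\le(1+o(1))pn$ and $h\le(1+o(1))p$. So, w.h.p., *every* $\Gamma\subset\Omega$ satisfies
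$$\lambda(\Gamma)\ge(1-p-o(1))\,\frac r{pn}.$$
Without outliers, and with their conditioning parameter $\sigma^2\asymp p$, Theorem 4 of Cai and Li states a factor per sweep of order $\mu\mu'\kappa^2r^2\log^2n/(pn)$. Here $\mu'$ is the coherence of the iterates. No choice of $\Gamma$ can improve the power of $pn$ when $p$ is bounded away from one.

The next theorem shows that very good local conditioning is incompatible with the factor $r/d$.

**Theorem 2.** *Let $m=n$, let all $x_i,y_j$ be unit vectors, and let $\Gamma$ be $d$-regular. Put $\alpha=r/d$ and $\chi=\max\{\chi_G,\chi_H\}$, where*
$$\chi_G=\frac1{nr}\sum_i\|\alpha G_i-I\|_F^2,\qquad\chi_H=\frac1{nr}\sum_j\|\alpha H_j-I\|_F^2.$$
*Then*
$$\lambda(\Gamma)\ge\alpha\,(2-\alpha-9\sqrt\chi)-d/n.$$

### 3.2 Random matrices

Fix $r\ge3$ and $d$, and assume the following.

**(A1)** $m=n$, and the $x_i,y_j$ are independent and uniform on the unit sphere $S^{r-1}$.

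**(A2)** The clean set $\Omega'=\Omega\setminus{\rm supp}(S_*)$ is independent of $X,Y$. It contains each entry independently with probability $p'$, where $p'n/\log n\to\infty$.

This is the Gaussian test model of Cai and Li after equation $(i,j)$ is divided by $\|x_i\|\|y_j\|$.

**Theorem 3.** *Assume (A1), (A2) and $2r\le d\le r^2$. There are an integer $n_0$ and a constant $c_0>0$, depending only on $r,d$, with the following property. As $n\to\infty$ through multiples of $n_0$, w.h.p. there is a $d$-regular $\Gamma\subset\Omega'$ with all $G_i,H_j\succeq c_0I$ and*
$$\sqrt{\lambda(\Gamma)}\le\sqrt{r/d}+Cd^{-1/4}.$$

**Remark 2.** Under (A1), $h\to0$ uniformly over $d$-regular patterns. Theorems 1 and 3 therefore give, w.h.p.,
$$\min_{\Gamma\subset\Omega'\ d\text{-regular}}\lambda(\Gamma)=\frac rd\Big(1+O\big((d/r^2)^{1/4}\big)\Big).$$
At $d=2r$ this is $\frac12+O(r^{-1/4})$, although the $2rn$ equations exceed the number of degrees of freedom by only $r^2$. If $d<2r$ and $n>r^2$, then $\dim(\mathcal A\cap\mathcal B)\ge(2r-d)n>r^2$, so $\lambda=1$. The optimal factor thus jumps from $1$ to about $1/2$ at the counting bound.

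The restriction $d=o(r^2)$ reflects a real change in behavior.

**Theorem 4.** *Assume (A1). W.h.p., every $d$-regular $\Gamma\subset[n]\times[n]$ satisfies*
$$\lambda(\Gamma)\ge\frac rd\Big(2-\frac{Cr}{\sqrt d}-\frac C{r^{1/8}}\Big).$$

Special matrices escape Theorem 4. The following example exploits the fact that irregular graphs need not obey the normalized Alon–Boppana bound (cf. Young, 2022).

**Example 1.** Let $k=d-2r+2\ge3$. Take a $k$-regular bipartite graph on $[N]\sqcup[N]$ with second singular value at most $2\sqrt{k-1}$. Such graphs exist for infinitely many $N$ (Marcus et al., 2015a). Index rows and columns by $(a,b,u)\in[r]^2\times[N]$, with $x_{(a,b,u)}=e_a$ and $y_{(a,b,u)}=e_b$. Join row $(a,b,u)$ to

- the columns $(a,b,v)$ with $v$ adjacent to $u$;
- the columns $(a,b',u)$ with $b'\ne b$ and $(a',b,u)$ with $a'\ne a$.

This pattern is $d$-regular. The spaces $\mathcal A,\mathcal B$ split orthogonally over the $r^2$ values of $(x_i,y_j)$. Each part is the chosen graph with $r-1$ leaves attached to every vertex. On that part, the nonzero singular values of $PQ$ are those of the normalized biadjacency matrix.

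Put $D=d-r+1$. The core block has second singular value at most $2\sqrt{k-1}/D$, and the two leaf blocks together have norm $\sqrt{(r-1)/D}$. Hence
$$\lambda\le(\sqrt r+2)^2/(d-r).$$
Using Theorem 3 for $d\le r^{3/2}$ and this example otherwise, Theorem 1 is asymptotically sharp as $r\to\infty$, uniformly over all $d\ge2r$.

Finally, a good selection has to depend on the matrix.

**Theorem 5.** *Assume (A1) and $d\ge r$. If $\Gamma$ is $d$-regular and independent of $X,Y$, then $\lambda(\Gamma)\to1$ in probability.*

## 4 Conclusion

With $d$ equations per row and column, the limiting factor of ADM is at least $r/d$. Typical matrices of large rank attain this value for $2r\le d\ll r^2$, and miss it by a factor of at least two for $d\gg r^2$. We have not determined the exact constant in the second regime.

The results are local, and they do not cover patterns that are redrawn in every sweep. The selection in Theorem 3 needs the clean set and the factor rows to a fixed accuracy. Its $n_0$ is very large, so it establishes what is possible and is not a practical procedure.

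# Supplementary Materials

## 5 Preliminary lemmas

**Proof of Lemma 1.** Put $T\Delta=\Pi_\Gamma(X\Delta^{\rm T})$ and $|\Delta|=\|T\Delta\|$. The map $T$ is an isomorphism onto $\mathcal B$ and takes $\{YB\}$ onto $\mathcal G$. The sweep is smooth near $Y$, fixes $Y$, and satisfies $\Phi(\widehat YA)=\Phi(\widehat Y)A$ for invertible $A$.

Start from $Y+\Delta$. To first order, the first least squares step gives $X+\Xi$ with $\Pi_\Gamma(\Xi Y^{\rm T})=-PT\Delta$. Repeating this for the second step,
$$\Phi(Y+\Delta)=Y+\Delta'+O(|\Delta|^2),\qquad T\Delta'=QPT\Delta.$$
On $\mathcal B\ominus\mathcal G$, the operator $QP$ is symmetric and positive semidefinite, with norm $\lambda$.

After a change of basis, $\widehat Y=Y+\Delta$ with $|\Delta|={\rm err}(\widehat Y)$. Write $\Delta=YB+\Delta_\perp$ with $T\Delta_\perp\perp\mathcal G$. Then $\widehat Y(I+B)^{-1}=Y+\Delta_\perp+O(|\Delta|^2)$, and the first claim follows.

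Under the additional assumptions, $c_0\|\Delta\|_F^2\le|\Delta|^2\le d\|\Delta\|_F^2$ and $\|B\|\le|\Delta|/c_0$. Each output row of $\Phi$ depends on at most $d^2$ input rows, with uniformly bounded second derivatives near $Y$. Each input row affects at most $d^2$ output rows. All constants therefore depend only on $r,d,c_0$.

For the converse, start from $Y+\eta\Delta$, where $T\Delta\perp\mathcal G$ is an eigenvector for $\lambda$. For fixed $t$, $\theta_t/\theta_0\to\lambda^t$ as $\eta\to0$. So $\lambda^t\le K'\psi^t$ for all $t$. ∎

The next three lemmas are known.

**Lemma 2** (Marcus et al., 2015b, Theorem 1.4). *Let $v_k$ be finitely many independent, finitely supported random vectors with $\sum\mathbb Ev_kv_k^{\rm T}=I$ and $\mathbb E\|v_k\|^2\le\tau$. With positive probability, $\|\sum v_kv_k^{\rm T}\|\le(1+\sqrt\tau)^2$.*

We use the following consequence. Suppose $\sum a_ka_k^{\rm T}\preceq I$, $\sum b_kb_k^{\rm T}\preceq I$ and $\|a_k\|^2+\|b_k\|^2\le\tau\le4$. Then some choice of signs gives
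$$\Big\|\sum\pm a_kb_k^{\rm T}\Big\|\le2\sqrt\tau+\tau\le4\sqrt\tau.\tag{2}$$
Indeed, apply Lemma 2 to the vectors $(a_k,\pm b_k)$, adding short deterministic vectors to make the expected sum $I$. The resulting matrix has norm $1+\|\sum\pm a_kb_k^{\rm T}\|$.

**Lemma 3.** *Let $A_e$ be finitely many fixed matrices of equal size, and let $\Pi_e$ be independent uniform $N\times N$ permutation matrices. With probability tending to one as $N\to\infty$,*
$$\Big\|\sum_eA_e\otimes\Pi_e|_{\mathbf 1^\perp}\Big\|\le2\max\Big\{\Big\|\sum A_eA_e^{\rm T}\Big\|,\Big\|\sum A_e^{\rm T}A_e\Big\|\Big\}^{1/2}+o(1).$$

The left side converges to its free-group counterpart by Bordenave and Collins (2019). The bound on that limit is Proposition 1.1 of Haagerup and Pisier (1993).

**Lemma 4** (Funk–Hecke and Laplace formulas; Atkinson and Han, 2012, Chapter 2). *Let $L^2(S^{r-1})=\bigoplus_k\mathcal H_k$ be the decomposition into spherical harmonics for the uniform probability measure. Let $O$ be a Haar orthogonal matrix. For $\varphi\in\mathcal H_k$, $\varphi'\in\mathcal H_{k'}$ and unit vectors $z,z'$,*
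$$\mathbb E\,\varphi(Oz)\varphi'(Oz')=g_k(z^{\rm T}z')\langle\varphi,\varphi'\rangle,\qquad g_k(t)=\mathbb E\big(t+{\rm i}\sqrt{1-t^2}\,\omega\big)^k,$$
*where $\omega$ is a coordinate of a uniform point of $S^{r-2}$.*

In particular, $g_0$ and $g_2$ are even, and
$$|g_k(t)|\le\mathbb E(t^2+\omega^2)^{3/2}\le C(|t|^3+r^{-3/2})\qquad(k\ge3).\tag{3}$$

Our last lemma turns a fractional matching into a graph. It combines two-lifts in the style of Bilu and Linial (2006) with repeated use of Lemma 2, as in Nitzan et al. (2016).

Fix $w_1,\dots,w_d\in\mathbb R^q$ with $\sum w_lw_l^{\rm T}\preceq I$ and $\|w_l\|^2\le\epsilon\le1$. Take equally many row and column vertices, each with $d$ *slots*. For a doubly stochastic matrix $B$ between row slots and column slots, put
$$W(B)=\sum B_{(i,l),(j,l')}\,(e_i\otimes w_l)(e_j\otimes w_{l'})^{\rm T}.$$

**Lemma 5.** *One can replace every vertex by the same number of copies and find a perfect matching $B'$ of the new slots with the following properties. Matched slots are copies of pairs in the support of $B$, and $\sigma_k(W(B'))\le\sigma_k(W(B))+15\sqrt\epsilon$ for all $k$.*

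*Proof.* Write $B$ as a convex combination of permutation matrices and approximate the coefficients by dyadic rationals, changing $W(B)$ by at most $\sqrt\epsilon$. This gives a multigraph in which every slot has degree $2^{t_0}$, for some $t_0$.

More generally, suppose row slots have degree $2^t$ and column slots have degree $2^{t'}$. For an edge $e$ joining $(i,l)$ to $(j,l')$, put
$$u_e=2^{-t/2}e_i\otimes w_l,\qquad v_e=2^{-t'/2}e_j\otimes w_{l'},\qquad W=\sum_eu_ev_e^{\rm T}.$$
Then $\sum u_eu_e^{\rm T}\preceq I$ and $\sum v_ev_e^{\rm T}\preceq I$.

Pair up the edges at each row slot. Split each row vertex in two, and give one edge of each pair to each copy. This lowers $t$ by one. In the basis of sums and differences of the copies, the new matrix is
$$\begin{bmatrix}W\\W'\end{bmatrix},\qquad W'=\sum_{\{e,e'\}}\pm\big(\sqrt2\,u_e\big)\Big(\frac{v_e-v_{e'}}{\sqrt2}\Big)^{\rm T},$$
and the signs are ours to choose. By (2), we can ensure $\|W'\|^2\le16\tau$ with $\tau=2\epsilon(2^{-t}+2^{-t'})$. Each squared singular value grows by at most $\|W'\|^2$.

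Split rows and then columns, for $t=t_0,\dots,1$. Both splits at level $t$ have $\tau\le6\epsilon2^{-t}$. The total growth is thus at most $192\epsilon<(14\sqrt\epsilon)^2$. At the end, every slot has degree one. ∎

## 6 Proofs of the main theorems

If the columns of a matrix $T$ lie in $\mathcal B$, the definition of $\lambda$ gives
$$\|PT\|_F^2\le\|P_0T\|_F^2+\lambda\|T\|_F^2.\tag{4}$$

### 6.1 Proof of Theorem 1

This is a trace argument in the spirit of Welch (1974). Let $T$ be the matrix of $\Delta\mapsto\Pi_\Gamma(U\Delta^{\rm T})$. Then $\|T\|^2=h$ and $\|T\|_F^2\le d\sum_i\|u_i\|^2=dr$.

Each column of $T$ is supported in one column of $\Gamma$, so it meets each block of $P$ in at most one coordinate. Therefore
$$\|PT\|_F^2=\sum_i\|u_i\|^2\operatorname{tr}P_i=r^2.$$
Since $P_0$ has rank $r^2$, (4) gives $r^2\le r^2h+\lambda dr$. The second claim follows from $h\le d\mu r/m$. ∎

### 6.2 Proof of Theorem 2

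We may assume $\chi\le1$. Put $R_i=\max(\alpha G_i,I)^{-1/2}$ and $R_j'=\max(\alpha H_j,I)^{-1/2}$, where the maximum acts on eigenvalues. Let $D$ have blocks $\alpha R_iy_jx_i^{\rm T}R_j'$ for $(i,j)\in\Gamma$ and zero blocks elsewhere, and let $K=DD^{\rm T}$.

The nonzero singular values of $PQ$ are those of the matrix with blocks $G_i^{-1/2}y_jx_i^{\rm T}H_j^{-1/2}$. The matrix $D$ is obtained from it by multiplying on both sides by contractions. Hence
$$\|K\|_F^2\le r^2+\lambda\operatorname{tr}K.\tag{5}$$

Let $\beta$ be the average over $\Gamma$ of $(y_j^{\rm T}R_iy_j)(x_i^{\rm T}R_j'x_i)$. Both factors lie in $[0,1]$. Since $\operatorname{tr}(\alpha G_i-I)=0$, the average of $1-y_j^{\rm T}R_iy_j$ is
$$\frac1{nr}\sum_i\operatorname{tr}\big(\alpha G_i(I-R_i)\big)\le\frac1{nr}\sum_i\operatorname{tr}(\alpha G_i-I)_+\le\frac{\sqrt\chi}2.$$
The same holds for the other factor, so $\beta\ge1-\sqrt\chi$.

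**Diagonal blocks.** We have $\operatorname{tr}K=\alpha^2\sum_\Gamma\|R_iy_j\|^2\|R_j'x_i\|^2$, so $\beta^2\alpha^2nd\le\operatorname{tr}K\le\alpha^2nd$. Thus
$$\sum_i\|K_{ii}\|_F^2\ge\frac{(\operatorname{tr}K)^2}{nr}\ge\beta^4\alpha^3nd.$$

**Off-diagonal blocks.** If rows $i\ne i'$ share $t\ge1$ columns $j$, then
$$K_{ii'}=\alpha^2\sum_j\langle R_j'x_i,R_j'x_{i'}\rangle\,(R_iy_j)(R_{i'}y_j)^{\rm T}$$
has rank at most $t$. So, for every real $c$,
$$\|K_{ii'}\|_F^2\ge(\operatorname{tr}K_{ii'})^2/t\ge2c\operatorname{tr}K_{ii'}-tc^2.$$
Take $c=\alpha^2x_i^{\rm T}x_{i'}$ and sum. For each column, add and subtract the $d$ terms with $i=i'$, each of which is at most $\alpha^4$. This gives
$$\sum_{i\ne i'}\|K_{ii'}\|_F^2\ge\alpha^4\sum_j\Big(2\Big\|\sum_{i:(i,j)\in\Gamma}x_i\otimes R_j'x_i\otimes R_iy_j\Big\|^2-\|H_j\|_F^2-d\Big).$$
Pair the $j$th tensor with the unit tensor $r^{-1/2}I\otimes y_j$. By Cauchy–Schwarz, the squared tensor norms sum to at least $\beta^2nd^2/r$. Also, $\sum_j\|H_j\|_F^2\le(1+\chi)nd^2/r$.

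Combining the two kinds of blocks,
$$\|K\|_F^2\ge\alpha^3nd\,(\beta^4+2\beta^2-1-\chi-\alpha)\ge\alpha^3nd\,(2-\alpha-9\sqrt\chi).$$
Substitute this in (5) and divide by $\alpha^2nd$. ∎

### 6.3 Proof of Theorem 3

Put $q=\lfloor\sqrt d\rfloor$, $b=\lfloor d/q\rfloor$ and $\epsilon=1/(b+1)$. Then $2\le q\le r$, $d\le9q^2/4$ and $\epsilon\le1/q$. Divide $[d]$ into the intervals
$$\mathcal I_1=\{1,\dots,r\},\qquad\mathcal I_2=\{r+1,\dots,2r\},\qquad\mathcal I_3=\{2r+1,\dots,d\},$$
omitting $\mathcal I_3$ if it is empty. Define partner intervals by $\mathcal I_1'=\mathcal I_2$, $\mathcal I_2'=\mathcal I_1$ and $\mathcal I_3'=\mathcal I_3$.

**Step 1: a template for one row.** Let $F\in\mathbb R^{d\times q}$, with rows $f_l^{\rm T}$, consist of the first $d$ rows of a stack of orthogonal $q\times q$ matrices. Write $F_{\mathcal I}$ for its rows in an interval $\mathcal I$. An interval consists of full blocks and at most two partial blocks, so
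$$bI\preceq F^{\rm T}F\preceq(b+1)I,\qquad\|F_{\mathcal I}\|^2\le\frac{|\mathcal I|}q+2,\qquad\Big\|F_{\mathcal I}^{\rm T}F_{\mathcal I}-\frac{|\mathcal I|}qI\Big\|_F\le2\sqrt{|\mathcal I|}.\tag{6}$$
The vectors $w_l=\sqrt\epsilon f_l$ satisfy the hypotheses of Lemma 5.

The matrix $F_{\mathcal I_1}$ has rank $q$. Let $E\in\mathbb R^{d\times(r-q)}$ be an orthonormal basis of the vectors supported on $\mathcal I_1$ and orthogonal to $\mathcal R(F)$. For $\xi>0$, normalize the rows of $[F,\xi E]$ to obtain $Z\in\mathbb R^{d\times r}$, with unit rows $z_l^{\rm T}$. Then $Z$ has rank $r$, and as $\xi\to0$,
$$z_l\to(f_l,0),\qquad\mathcal R(Z)\to\mathcal R(F)\oplus\mathcal R(E).\tag{7}$$
A degenerating configuration is also used, for a different construction, by Lew et al. (2023).

For $\varphi\in L^2(S^{r-1})$, define an $\mathbb R^q$-valued function of a Haar orthogonal matrix $O$ by
$$(J_{\mathcal I}\varphi)(O)=|\mathcal I|^{-1/2}\sum_{l\in\mathcal I}\varphi(Oz_l)\,w_l.$$
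We claim that $F$ can be chosen with distinct rows so that, for all small $\xi$,
$$\sigma_{r+1}(J_{[d]})\le\frac C{\sqrt q},\qquad\Big\|J_{\mathcal I}-\sqrt{|\mathcal I|/d}\;J_{[d]}\Big\|\le\frac C{\sqrt q}\quad(\mathcal I=\mathcal I_1,\mathcal I_2,\mathcal I_3).\tag{8}$$

By Lemma 4, these operators send different $\mathcal H_k$ to orthogonal spaces. On $\mathcal H_k$, the operator $J_{\mathcal I}^*J_{\mathcal I}$ is the scalar
$$\rho_k=\frac\epsilon{|\mathcal I|}\sum_{l,l'\in\mathcal I}t_{ll'}\,g_k(z_l^{\rm T}z_{l'})\ge0,\qquad t_{ll'}=f_l^{\rm T}f_{l'}.$$
By (3), all $\rho_k$ with $k\ge3$ are at most
$$\bar\rho=\frac{C\epsilon}{|\mathcal I|}\sum_{l,l'\in\mathcal I}|t_{ll'}|\,\big(|z_l^{\rm T}z_{l'}|^3+r^{-3/2}\big).$$

Choose the blocks of $F$ independently from Haar measure, and set $\xi=0$. For distinct indices in one block, $t_{ll'}=0$. For indices in different blocks, $t_{ll'}$ is symmetric, with $\mathbb E|t_{ll'}|\le q^{-1/2}$ and $\mathbb Et_{ll'}^4\le3q^{-2}$. Hence
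$$\mathbb E\rho_0=\mathbb E\rho_2=\epsilon,\qquad\mathbb E\bar\rho\le C\epsilon(1+d/q^2)\le C/q.$$
The rows of $F$ are almost surely distinct. Some such $F$ therefore has $\rho_0,\rho_2,\bar\rho\le C/q$ for $\mathcal I_1,\mathcal I_2,\mathcal I_3$ and $[d]$ simultaneously. These finitely many quantities are continuous in $\xi$, so the bounds persist for small $\xi$. This handles all degrees $k\ne1$. Since $\dim\mathcal H_1=r$, the first part of (8) follows.

A unit vector of $\mathcal H_1$ has the form $\varphi(y)=\sqrt r\,a^{\rm T}y$ with $\|a\|=1$. For it,
$$(J_{\mathcal I}\varphi)(O)=\sqrt r\,A_{\mathcal I}O^{\rm T}a,\qquad A_{\mathcal I}=|\mathcal I|^{-1/2}\sum_{l\in\mathcal I}w_lz_l^{\rm T}.$$
So the second operator in (8) has norm $\|A_{\mathcal I}-\sqrt{|\mathcal I|/d}\,A_{[d]}\|_F$ on $\mathcal H_1$. At $\xi=0$ this is at most $4\sqrt\epsilon$, by (6). Continuity proves the claim.

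Fix $\xi>0$ so small that (8) holds, the $z_l$ are distinct, and the projections onto the two spaces in (7) differ by at most $1/q$.

**Step 2: finitely many types.** Choose $\delta>0$ smaller than all distances between the $z_l$. We also require that moving each row of $Z$ by at most $2\delta$ changes the projection onto its range by at most $1/q$ and leaves its least singular value at least $\sigma_r(Z)/2$.

Partition the sphere into $m_1$ cells of equal measure and diameter at most $\delta$ (Feige and Schechtman, 2002). Let $\nu$ be the law of the tuple $\tau\in[m_1]^d$ listing the cells of $Oz_1,\dots,Oz_d$. Its marginals are uniform.

Restricting the $J_{\mathcal I}$ to functions constant on cells preserves (8). The left sides of (8) then depend continuously on $\nu$. The laws supported in ${\rm supp}\,\nu$ with uniform marginals form a rational polytope, in which rational points are dense. After enlarging $C$, we may thus replace $\nu$ by the uniform law on a list $\tau^1,\dots,\tau^{m_2}\in{\rm supp}\,\nu$, with repetitions allowed and with uniform marginals. In orthonormal bases, the operators become
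$$\widehat J_{\mathcal I}=\sqrt{\frac{m_1}{m_2|\mathcal I|}}\sum_{k\in[m_2]}\sum_{l\in\mathcal I}(e_k\otimes w_l)\,e_{\tau^k_l}^{\rm T}.$$
They satisfy (8). They have norm at most one, because $\sum w_lw_l^{\rm T}\preceq I$ and the marginals are uniform.

Take one row vertex and one column vertex of each *type* $(a,k)\in[m_1]\times[m_2]$. Such a vertex will have its own vector near cell $a$ and its $l$th neighbor near cell $\tau_l^k$. Call a row slot $(a,k,l)$ with $l\in\mathcal I$ *compatible* with a column slot $(a',k',l')$ if
$$l'\in\mathcal I',\qquad\tau_l^k=a',\qquad\tau_{l'}^{k'}=a.$$
Every slot in $\mathcal I$ has exactly $m_2|\mathcal I|/m_1$ compatible slots. Giving each compatible pair the reciprocal of this number as its weight defines a doubly stochastic $B$. Comparing entries, up to the ordering of indices,
$$W(B)=\sum_{\mathcal I}\widehat J_{\mathcal I'}^{\rm T}\otimes\widehat J_{\mathcal I}.$$
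Let $\widehat J$ be a best rank-$r$ approximation of $\widehat J_{[d]}$. By (8) and $\sum|\mathcal I|/d=1$, the matrix $W(B)$ is within $C/\sqrt q$ of $\widehat J^{\rm T}\otimes\widehat J$, which has rank at most $r^2$.

Lemma 5 now gives a $d$-regular bipartite *base graph* with $n_0$ vertices on each side. All types occur equally often, edges join compatible slots, and
$$\sigma_{r^2+1}(W(B'))\le C/\sqrt q.$$
The base graph is simple. Indeed, the entries of each $\tau^k$ are distinct by the choice of $\delta$, so different slots of a vertex lead to different types.

**Step 3: embedding in the observed set.** Let $n=Nn_0$. W.h.p., each cell contains $n/m_1+o(n)$ of the $x_i$. Call two cells adjacent if their closures meet. The adjacency graph is connected because the sphere is connected.

Route the surpluses along a spanning tree, with each cell giving away only $o(n)$ of its original points. This divides the rows into $m_1$ equal groups, in such a way that each vector of group $a$ is within $2\delta$ of every point of cell $a$. Divide group $a$ into classes of size $N$, one for each base row vertex whose type begins with $a$. Do the same for the columns.

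For each base edge, $\Omega'$ induces a random bipartite graph between two classes. Since $p'N/\log N\to\infty$, it has a perfect matching w.h.p. (Erdős and Rényi, 1964). Choose one uniformly, and let $\Gamma$ be the union of these matchings. It is $d$-regular, and every entry inherits a row slot and a column slot.

Distinct base edges use disjoint blocks of entries. By symmetry, conditionally on existence, the matchings are independent uniform permutations $\Pi_e$. The matrix $W$ of $\Gamma$ is $W_\Gamma=\sum_eA_e\otimes\Pi_e$, where the $A_e$ are the rank-one terms of $W(B')$. On vectors constant on classes it acts as $W(B')$. On their orthogonal complement, Lemma 3 bounds its norm by $2\sqrt\epsilon+o(1)$. So, w.h.p.,
$$\sigma_{r^2+1}(W_\Gamma)\le C/\sqrt q.\tag{9}$$

**Step 4: the convergence factor.** Every $\tau^k$ is realized by some orthogonal matrix $O_k$. The $l$th neighbor of a row or column of type $(a,k)$ therefore has its vector within $2\delta$ of $O_kz_l$. This gives $G_i,H_j\succeq c_0I$ with $c_0=\sigma_r(Z)^2/4$.

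Let $P_F$ and $P_E$ project onto $\mathcal R(F)$ and $\mathcal R(E)$ within each row, with entries ordered by slot. Define $Q_F$ and $Q_E$ in the same way for columns. By the choices of $\xi$ and $\delta$,
$$\|P-P_F-P_E\|\le2/q,\qquad\|Q-Q_F-Q_E\|\le2/q.$$
It remains to bound the four products.

The projection $P_E$ is supported on entries with row slot in $\mathcal I_1$, and these have column slot in $\mathcal I_2$. Hence $P_EQ_E=0$. Also, by (6),
$$\|P_EQ_F\|^2\le\|F_{\mathcal I_2}(F^{\rm T}F)^{-1/2}\|^2\le\frac{r+2q}{d-q}\le\frac rd+\frac{5q}d.$$
The same bound holds for $P_FQ_E$. These two operators have orthogonal ranges and orthogonal row spaces, so their sum obeys that bound too.

An orthonormal basis of $\mathcal R(F)$ is $(\sqrt\epsilon F)(\epsilon F^{\rm T}F)^{-1/2}$, and the last factor has squared norm at most $2$. Thus $\sigma_{r^2+1}(P_FQ_F)\le2\sigma_{r^2+1}(W_\Gamma)$. Weyl's inequality and (9) now give
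$$\sqrt\lambda=\sigma_{r^2+1}(PQ)\le\sqrt{\frac rd+\frac{5q}d}+\frac C{\sqrt q}+\frac4q\le\sqrt{\frac rd}+Cd^{-1/4}.\qquad∎$$

### 6.4 Proof of Theorem 4

We may assume $d\ge r^2$ and $\lambda\le2r/d$, so that $r\lambda\le2r^2/d\le2$. We show that $\chi$ is small and then apply Theorem 2.

For a unit vector $y$, let $\Psi(y)$ be the traceless part of $y^{\otimes3}$. In coordinates,
$$\Psi_{abc}(y)=y_ay_by_c-\frac{\delta_{ab}y_c+\delta_{ac}y_b+\delta_{bc}y_a}{r+2}.$$
With $t=y^{\rm T}y'$, direct calculation gives
$$\langle\Psi(y),\Psi(y')\rangle=t^3-\frac{3t}{r+2},\qquad\sum_c\Psi_{abc}(y)\,y_c=\frac{(ryy^{\rm T}-I)_{ab}}{r+2}.\tag{10}$$
For independent uniform $y,y'$, we have $\mathbb Et^8\le Cr^{-4}$ and $\mathbb Et^{24}\le Cr^{-12}$. The sixth moments of the sphere give $\|\mathbb E\Psi(y)\Psi(y)^{\rm T}\|=6/(r(r+2)(r+4))$.

Write $\Psi_j=\Psi(y_j)$. By the law of large numbers, w.h.p.
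$$\frac1{n^2}\sum_{i,i'}(x_i^{\rm T}x_{i'})^8\le\frac C{r^4},\qquad\frac1{n^2}\sum_{j,j'}\langle\Psi_j,\Psi_{j'}\rangle^8\le\frac C{r^{12}},\qquad\Big\|\frac1n\sum_j\Psi_j\Psi_j^{\rm T}\Big\|\le\frac7{r^3},\tag{11}$$
and the same holds with $X$ and $Y$ exchanged. This event does not involve $\Gamma$, and the rest of the proof is deterministic.

**A test matrix.** Let $T$ have row $x_i\otimes\Psi_j$ for each $(i,j)\in\Gamma$. Its columns lie in $\mathcal B$, and $\|T\|_F^2\le nd$.

Fix a row $i$. Regard $\Psi_{abc}(y)$ and $y_c$ as vectors in $\mathbb R^d$, by evaluating them at the neighbors of $i$. Then $P_iy_c=y_c$ and $\sum_c\|y_c\|^2=d$. By (10) and Cauchy–Schwarz,
$$\Big(\frac d{r+2}\Big)^2(\alpha G_i-I)_{ab}^2=\Big(\sum_c\langle P_i\Psi_{abc},y_c\rangle\Big)^2\le d\sum_c\|P_i\Psi_{abc}\|^2.$$
Sum over $a,b,i$ and use $\|x_i\|=1$. This gives $\|PT\|_F^2\ge ndr\chi_G/(r+2)^2$. By (4),
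$$\chi_G\le Cr(\lambda+\gamma),\tag{12}$$
where $\gamma$ is the sum of the $r^2$ largest eigenvalues of
$$\Sigma=\frac{T^{\rm T}T}{nd}=\frac1{nr}\sum_j\alpha H_j\otimes\Psi_j\Psi_j^{\rm T}.$$

**Bounding $\gamma$.** Let $\Sigma'$ be the part of this sum coming from any set $V$ of $\zeta n$ columns. Then $\|\Sigma'\|_F^2$ is the average, over pairs $(i,j),(i',j')\in\Gamma$, of
$$(x_i^{\rm T}x_{i'})^2\,\langle\Psi_j,\Psi_{j'}\rangle^2\,\mathbf 1\{j,j'\in V\}.$$
By regularity, each of $(i,i')$ and $(j,j')$ is uniform on $[n]^2$. Hölder's inequality with exponents $4,4,2$ and (11) give $\|\Sigma'\|_F^2\le C\zeta r^{-4}$. So the $r^2$ largest eigenvalues of $\Sigma'$ sum to at most $r\|\Sigma'\|_F\le C\sqrt\zeta/r$.

Taking $V=[n]$ and using (12) gives $\chi_G\le C$. By symmetry, $\chi_H\le C$.

Now take $V=\{j:\|\alpha H_j\|>r^{3/4}\}$. Since $\sum_j\|\alpha H_j\|_F^2=nr(1+\chi_H)$, we have $\zeta\le Cr^{-1/2}$. By (11), $\|\Sigma-\Sigma'\|\le7r^{-13/4}$. Therefore
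$$\gamma\le7r^2r^{-13/4}+C\sqrt\zeta/r\le Cr^{-5/4}.$$
Using (12) and symmetry again, $\chi\le C(r^2/d+r^{-1/4})$. Theorem 2 completes the proof, since $\alpha\le r/\sqrt d$ and $d/n\to0$. ∎

### 6.5 Proof of Theorem 5

The *neighborhood* of $(i,j)\in\Gamma$ consists of the $d$ columns used by row $i$ and the $d$ rows used by column $j$. Since $d$ is fixed, a greedy choice gives a number of entries proportional to $n$ with disjoint neighborhoods.

Fix a small $\eta>0$. Call such an entry *isolated* if $x_i$ and $y_j$ are within $\eta$ of $e_1$, while the other $2d-2$ vectors of its neighborhood are within $\eta$ of $e_2$. These events are independent, and their probability is positive and does not depend on $n$. So, w.h.p., there are $r^2+1$ isolated entries.

The coordinate vector of an isolated entry is within $\sqrt d\,\eta$ of $\Pi_\Gamma(e_ie_1^{\rm T}Y^{\rm T})\in\mathcal A$ and of $\Pi_\Gamma(Xe_1e_j^{\rm T})\in\mathcal B$. The errors for different isolated entries have disjoint supports. Hence $\|PQv\|\ge(1-2\sqrt d\,\eta)\|v\|$ on a space of dimension $r^2+1$. It follows that $\sqrt\lambda\ge1-2\sqrt d\,\eta$, and $\eta$ was arbitrary. ∎
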